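\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\lam}{\lambda}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\rev}{\mathrm{rev}\,}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Degree independent bounds for structured backward errors of
polynomial eigenproblems solved by structure preserving linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
We consider complex symmetric, skew-symmetric, Hermitian, skew-Hermitian,
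even and odd matrix polynomials $P$, structured pencils
$L\in\mathbb{L}_1(P)$ with unit ansatz vector, and absolute backward errors
in the spectral and Frobenius norms. First, for every $\lam\in\C$ and every
vector $z$ whose recovered vector $x$ is nonzero, we prove that the
structured backward error of $(\lam,x)$ for $P$ is at most
$12(\|z\|/\|x\|)^2$ times that of $(\lam,z)$ for $L$. For the four structures
involving the conjugate transpose the square cannot be improved, although
the first power suffices for unstructured errors. Next, for vectors of
Kronecker form, we construct pencils whose structured backward errors agree
with those of $P$ up to absolute constants for all $\lam\in\C$. One pencil
suffices for odd degree and two for even degree; for Hermitian polynomials of
even degree no single ansatz vector suffices. Finally, for regular $L$ and
explicitly bounded perturbation levels, we derive inclusions between
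structured pseudospectra.}

\medskip\noindent{\bf Keywords.} Structured matrix polynomial, structured
backward error, structured linearization, eigenvector recovery, pseudospectrum.

\noindent{\bf AMS subject classifications.} 65F15, 15A18, 15A22, 65F35

\section{Introduction}
Let $P(t):=\sum_{j=0}^m t^jA_j$ with $A_j\in\C^{n\times n}$. The solutions
$(\lam,x)$, $x\neq0$, of $P(\lam)x=0$ are usually found by computing
eigenpairs $(\lam,z)$ of a pencil $L(t)=tX+Y$ of size $mn$ and recovering $x$
from $z$. The space $\mathbb{L}_1(P)$ of \cite{MMMM1} supplies many such
pencils. When $P$ has one of the structures in Table~\ref{tab}, this space
contains structured pencils \cite{HMMT,MMMM2}. Suppose that a structured
solver returns a pair with a small structured backward error for $L$. One
would like to conclude that the recovered pair is exact for a nearby
\emph{structured} polynomial.

Without structure, this question was answered by Higham, Li and Tisseur
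\cite{HLT}, building on \cite{Tis}. For the pencils and norms used here their
argument bounds the amplification of the backward error by $\sqrt2\,\kappa$,
where $\kappa:=\|z\|/\|x\|$. Later bounds for other pencils
\cite{BDFM,Per} also concern unstructured errors. Such bounds do not settle
the structured question. For example, for the Hermitian polynomial
$P(t)=(t+t^3)I$ and $\lam=i\epsilon$, the unstructured error tends to $0$ with
$\epsilon$ while the structured error tends to $1$.

Adhikari and Alam \cite{AA} derived formulas for structured backward errors
of eigenpairs (see also \cite{AM}) and used them to compare $P$ with its
structured linearizations. Their comparison has three restrictions. It applies
only to vectors of the Kronecker form $z=[1,\lam,\dots,\lam^{m-1}]^T\otimes x$,
which computed vectors need not have. Its two-sided bounds require $\lam$
to be real for Hermitian and skew-Hermitian polynomials, and purely imaginary
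for $H$-even and $H$-odd ones. For $T$-even and $T$-odd polynomials, some of
its lower bounds decay like $1/|\lam|$. Structured backward errors of
eigenvalues alone were subsequently studied in \cite{BKMS,PS}. Dopico,
P\'erez and Van Dooren \cite{DPV} proved a global structured backward
stability theorem for a different family, the block Kronecker pencils. It
concerns odd degree, sufficiently small perturbations and the complete
eigenstructure, and it does not bound the error of a given recovered
eigenvector. The present paper removes the three restrictions as follows.

First, for all eight structures, every structured pencil in
$\mathbb{L}_1(P)$ with unit ansatz vector, every $\lam\in\C$ and every $z$
with $x\ne0$, we show that the structured backward error is amplified by at
most $12\kappa^2$ (Theorem~\ref{main}). The bound involves neither the degree
nor the coefficients of $P$, and no smallness assumption is made.

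Second, for the four structures involving the conjugate transpose, we show
that amplification by $\kappa^2$ does occur in every degree $m\ge2$. It occurs
arbitrarily close to an exact eigenpair, and no other choice of $x$ avoids it
(Theorem~\ref{sharp}).

Third, for Kronecker vectors we construct pencils that are optimal in the
sense of \cite{AA} on the whole complex plane: the structured errors of $L$
and $P$ agree up to absolute constants (Theorem~\ref{opt}). We need one pencil
for odd $m$ and two for even $m$. We do not optimize these constants, and
\cite{AA} has smaller ones in the cases where it gives uniform bounds. For
Hermitian polynomials we also show that the size of our ansatz polynomial on
$[-1,1]$, and the distinction between odd and even $m$, are unavoidable.

Finally, for regular $L$ and small backward errors we bound $\kappa$ a priori.
This yields inclusions between structured pseudospectra (Theorem~\ref{pseudo}).

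Section~\ref{s2} fixes the structures and the pencils. Section~\ref{s3}
estimates structured backward errors uniformly in the degree.
Section~\ref{s4} contains the comparison theorems, and Section~\ref{s5} treats
pseudospectra.

\section{Structured matrix polynomials}\label{s2}
Polynomials have degree at most $m$ and pencils have degree at most one. We
take $m\ge2$, except that Section~\ref{s3} also allows $m=1$. Let
$\star\in\{T,H\}$; for a scalar $t$, the symbol $t^\star$ means $t$ or
$\bar t$, respectively. We say that $P$ has \emph{type} $(\star,\alpha,\beta)$,
where $\alpha,\beta\in\{1,-1\}$, if $A_j^\star=\alpha\beta^jA_j$ for all $j$.
Equivalently,
\begin{equation}\label{mirror}
P(t)^\star=\alpha P(\widehat t\,),\qquad\mbox{where }\ \widehat t:=\beta t^\star .
\end{equation}
The map $t\mapsto\widehat t$ is an involution that preserves the modulus.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.25}
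\begin{tabular}{|c|c|c|c|c|}\hline
$\star$ & $\beta$ & $\alpha=1$ & $\alpha=-1$ & $\hl$\\ \hline\hline
$T$ & $1$ & symmetric & skew-symmetric & $\lam$\\
$T$ & $-1$ & $T$-even & $T$-odd & $-\lam$\\
$H$ & $1$ & Hermitian & skew-Hermitian & $\bar\lam$\\
$H$ & $-1$ & $H$-even & $H$-odd & $-\bar\lam$\\ \hline
\end{tabular}
\caption{The eight structures.}\label{tab}
\end{table}

Put $\Lambda_k(t):=[1,t,\dots,t^k]^T$ and $\Lambda:=\Lambda_{m-1}$. Blocks are
thus numbered from $0$ in increasing powers, which differs from \cite{AA} by a
permutation. We identify a scalar or vector polynomial with its coefficient
vector, and $\|\cdot\|$ is the Euclidean norm. In particular,
$f(t)=(\Lambda(t)^T\otimes I)f$ for $f\in\C^{mn}$. We write
$f[a,b]:=(f(a)-f(b))/(a-b)$. Given $\lam$, set
\[
s:=\|\Lambda_m(\lam)\|^2,\qquad \ell:=\|\Lambda(\lam)\|^2,\qquad d:=|\lam-\hl|.
\]
Then $s=1+|\lam|^2\ell$, and $1\le\ell\le s\le2\ell$ when $|\lam|\le1$. The
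notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and
$a\asymp b$ means $a\lesssim b\lesssim a$.

Let $P\neq0$ have type $(\star,\alpha,\beta)$. A \emph{structured pencil for
$P$} is a pencil $L(t)=tX+Y$ of type $(\star,\pm\alpha,\beta)$ such that
\begin{equation}\label{ansatz}
L(t)(\Lambda(t)\otimes I)=v\otimes P(t)\quad\mbox{for some }v\in\C^m,\ \|v\|=1 .
\end{equation}
This includes all structured linearizations considered in \cite{AA}. Define
\[
\Sigma:=\mathrm{diag}(1,\beta,\dots,\beta^{m-1}),\quad w:=\Sigma v,\quad
p(t):=\Lambda(t)^Tw,\quad \Lt:=(\Sigma\otimes I)L,\quad \Xt:=(\Sigma\otimes I)X .
\]
We call $p$ the \emph{ansatz polynomial}. The following identities are known:
they say that $\Lt$ lies in the space $\mathbb{DL}(P)$ of \cite{MMMM1,MMMM2}
and that $\Xt$ is a B\'ezout matrix \cite{NNT}.

\begin{lemma}\label{ids}
We have $w^T=\pm v^\star$ and
\begin{gather}
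\Lt(t)(\Lambda(t)\otimes I)=w\otimes P(t),\qquad
(\Lambda(t)^T\otimes I)\Lt(t)=w^T\otimes P(t),\label{two}\\
(t-\lam)(\Lambda(t)^T\otimes I)\Xt(\Lambda(\lam)\otimes I)
=p(\lam)P(t)-p(t)P(\lam).\label{bez}
\end{gather}
\end{lemma}

\pf The first identity is (\ref{ansatz}). Apply $\star$ to (\ref{ansatz}) at
$\widehat t$ and use $\Lambda(\widehat t\,)^\star=\Lambda(t)^T\Sigma$. This gives
$(\Lambda(t)^T\otimes I)\Lt(t)=\pm v^\star\otimes P(t)$. Multiplying on the
right by $\Lambda(t)\otimes I$ gives $p(t)P(t)=\pm v^\star\Lambda(t)P(t)$, so
$w^T=\pm v^\star$. For (\ref{bez}), write $(t-\lam)\Xt=\Lt(t)-\Lt(\lam)$ and
use (\ref{two}). \eop

We use two published facts. Every real unit vector $v$ with $\Sigma v=v$ is the
ansatz vector of exactly one structured pencil for $P$, and this pencil has the
type of $P$ \cite{HMMT,MMMM2}. If $P$ is regular of degree $m$, a structured
pencil is a linearization if and only if no zero of $p$ is an eigenvalue of
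$P$, where $\infty$ counts as a zero when $\deg p<m-1$
\cite[Theorem~6.7]{MMMM1}.

\section{Structured backward errors}\label{s3}
For $M\in\{2,F\}$ let $\nrm{P}_M:=(\sum_j\|A_j\|_M^2)^{1/2}$. As in \cite{AA},
define for $x\neq0$
\[
\eta^\Ss_M(\lam,x,P):=\min\{\nrm{\Delta P}_M:\ \Delta P\mbox{ has the type of }P,\
(P+\Delta P)(\lam)x=0\}.
\]
Without the restriction on the type, the minimum in either norm is
\[
\eta(\lam,x,P)=\frac{\|P(\lam)x\|}{\sqrt s\,\|x\|}.
\]
For a pencil the same definitions apply with $m=1$.

Suppose that $\hl\ne\lam$. Put $\omega:=\Lambda_m(\lam)^H\Lambda_m(\hl)/s$ and,
for a scalar polynomial $f$,
\[
\Theta(f):=\frac{|f(\hl)-\omega f(\lam)|}{\sqrt{s(1-|\omega|^2)}}.
\]
The vector $g:=\Lambda_m(\hl)-\omega\Lambda_m(\lam)$ is nonzero and orthogonal to
$\Lambda_m(\lam)$, and $\Theta(f)=|g^Tf|/\|g\|$. Hence $\Theta$ is a seminorm
and $\Theta(f)\le\|f\|$. If $\hl=\lam$, put $\Theta:=0$.

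The next proposition restates, for all eight structures at once, the part of
the formulas of \cite[Section~3]{AA} that we need. The perturbation in its
proof is theirs.

\begin{proposition}\label{basic}
Let $P$ be structured, $\|x\|=1$, $q(t):=x^\star P(t)x$ and
$\eta:=\eta(\lam,x,P)$. Let $N$ be the least norm of a scalar polynomial that
agrees with $q$ at $\lam$ and $\hl$. Then $N^2=|q(\lam)|^2/s+\Theta(q)^2$ and
\[
\max\{\eta,N\}\le\eta_2^\Ss(\lam,x,P)\le\eta_F^\Ss(\lam,x,P)
\le\sqrt{2\eta^2+\Theta(q)^2}.
\]
\end{proposition}

\pf The interpolant $\delta$ of least norm is the orthogonal projection of $q$
onto the span of $\overline{\Lambda_m(\lam)}$ and $\overline{\Lambda_m(\hl)}$,
which gives the formula for $N$. If $\Delta P$ is admissible, then
$-x^\star\Delta P(t)x$ agrees with $q$ at $\lam$, and by (\ref{mirror}) also at
$\hl$. Its norm is at most $\nrm{\Delta P}_2$. This proves the lower bound.

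The isometry $f(t)\mapsto\alpha f(\widehat t\,)^\star$ fixes $q$ and preserves
the set of interpolants. It therefore fixes $\delta$, so
$\delta_j^\star=\alpha\beta^j\delta_j$. Put $u:=(x^\star)^H$ and write
$P(\lam)x=q(\lam)u+r$, so that $x^\star r=0$. With $b_j:=\bar\lam^jr/s$, set
\[
\Delta A_j:=-\delta_jux^H-b_jx^H-\alpha\beta^jub_j^\star .
\]
Since $u^\star=x^H$ and $b_j^\star x=0$, the polynomial $\Delta P$ has the type
of $P$ and $\Delta P(\lam)x=-P(\lam)x$. The three terms are orthogonal in the
Frobenius inner product. Thus
$\nrm{\Delta P}_F^2=N^2+2\|r\|^2/s\le2\eta^2+\Theta(q)^2$. \eop

The denominator of $\Theta$ vanishes as $\hl$ approaches $\lam$. The following
estimate controls it uniformly in $m$.

\begin{lemma}\label{angle}
If $|\lam|\le1$ and $\hl\neq\lam$, then
\[
\frac1{s(1-|\omega|^2)}\le\frac1s+\frac{12}{d^2\,s\,\ell\,(s+1)}.
\]
\end{lemma}

\pf Write $\hl=\lam e^{2i\psi}$ and $S:=\frac13\sin^2\psi=d^2/(12|\lam|^2)$.
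Let $D_k:=\frac1k\sum_{j=0}^{k-1}e^{2ij\psi}$. We first claim that
\begin{equation}\label{dir}
|D_k|\le(1+(k^2-1)S)^{-1/2}\qquad(k\ge1).
\end{equation}
This is clear if $\sin k\psi=0$. Otherwise it is equivalent to
$k^2\csc^2k\psi-\csc^2\psi\ge(k^2-1)/3$. Replacing $\psi$ by its distance to
$(\pi/k)\mathbb Z$ does not increase the left side, so we may assume
$0<k\psi\le\pi/2$. The function $G(u):=\csc^2u-u^{-2}=\frac13+\frac{u^2}{15}+\cdots$
has nonnegative Taylor coefficients and so increases on $(0,\pi)$. The left side
equals $k^2G(k\psi)-G(\psi)\ge(k^2-1)G(\psi)\ge(k^2-1)/3$, proving (\ref{dir}).

Put $\pi_j:=|\lam|^{2j}/s$ for $0\le j\le m$, $\pi_{m+1}:=0$ and
$c_k:=k(\pi_{k-1}-\pi_k)\ge0$ for $1\le k\le m+1$. Summation by parts gives
\[
\omega=\sum_{j}\pi_je^{2ij\psi}=\sum_kc_kD_k,\qquad\sum_kc_k=1,\qquad
\sum_k\frac{c_k}k=\frac1s .
\]
The right side of (\ref{dir}) is $F(1/k)$, where $F(y):=y/\sqrt{(1-S)y^2+S}$.
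This function is concave for $y\ge0$, because
$F'(y)=S((1-S)y^2+S)^{-3/2}$ decreases. Jensen's inequality yields
$|\omega|\le F(1/s)=(1+(s^2-1)S)^{-1/2}$. Therefore
$(1-|\omega|^2)^{-1}\le1+((s^2-1)S)^{-1}$, and $(s^2-1)S=d^2\ell(s+1)/12$. \eop

\begin{proposition}\label{equiv}
In the notation of Proposition~\ref{basic}, if $|\lam|\le1$ and $\hl\ne\lam$, then
\[
\eta_M^\Ss(\lam,x,P)\asymp\eta+s^{-3/2}\,|q[\lam,\hl]|,\qquad M\in\{2,F\}.
\]
\end{proposition}

\pf Write $q_1:=q[\lam,\hl]$. We have $|\lam^j-\hl^j|\le j|\lam|^{j-1}d$.
Comparing coefficients of powers of $|\lam|^2$ shows that
\[
\sum_{j=1}^mj|\lam|^{2j-2}\le\ell^2,\qquad\sum_{j=1}^mj^2|\lam|^{2j-2}\le2\ell^3 .
\]
By the second inequality, the interpolant $\delta$ satisfies
$|q_1|=|\delta[\lam,\hl]|\le\sqrt2\,s^{3/2}N$. This gives the lower bound. By the
first, $|1-\omega|\le d\ell^2/s\le ds$. Since $|q(\hl)|=|q(\lam)|$, it follows that
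\[
|q(\hl)-\omega q(\lam)|\le\min\big\{2|q(\lam)|,\ d\,(|q_1|+s|q(\lam)|)\big\}.
\]
Lemma~\ref{angle} now gives
$\Theta(q)^2\le4|q(\lam)|^2/s+24(|q_1|+s|q(\lam)|)^2/s^3$. The upper bound follows
from $|q(\lam)|\le\sqrt s\,\eta$ and Proposition~\ref{basic}. \eop

\section{Effect of structured linearization on backward error}\label{s4}
Let $L$ be a structured pencil for $P$. From $z\in\C^{mn}$ we recover, as in
\cite{HLT}, the vector $x$ below, and we set
\begin{equation}\label{rec}
x:=(w^T\otimes I)z=\pm(v^\star\otimes I)z,\qquad
\kappa:=\frac{\|z\|}{\|x\|},\qquad \mu:=\frac{\|\Lambda(\lam)\|}{|p(\lam)|}.
\end{equation}
Both ratios are at least $1$. The number $\mu$ is the value of $\kappa$ at
Kronecker vectors $\Lambda(\lam)\otimes u$. It also governs the conditioning of
these pencils \cite{HMT}.

Reversal reduces our questions to $|\lam|\le1$. Let $R$ reverse the order of the
blocks, and put $\rev P(t):=t^mP(1/t)$ and $L^{\rm r}(t):=R(tY+X)R$. Then $\rev P$
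has type $(\star,\alpha\beta^m,\beta)$, and $L^{\rm r}$ is a structured pencil for
it with ansatz polynomial $\pm t^{m-1}p(1/t)$. Passing from $(P,L,\lam,z)$ to
$(\rev P,L^{\rm r},1/\lam,Rz)$ changes $x$ at most by a sign. It preserves
$\kappa$, $\mu$, the Kronecker form and all the backward errors.

\subsection{Arbitrary approximate eigenvectors}
The structured error of $(\lam,x)$ depends on a divided difference which the
residual of $L$ does not control. The second identity below allows us to express
it through $z^\star Xz$ and the residual, with coefficients independent of $P$.

\begin{lemma}\label{res}
Let $\rho:=\Lt(\lam)z$, $\xi:=\Xt z$ and
$\zeta(t):=(p(\lam)\rho(t)-p(t)\rho(\lam))/(t-\lam)$. Then
\begin{equation}\label{key}
P(t)x=\rho(t)+(t-\lam)\xi(t),\qquad \Xt(\Lambda(\lam)\otimes x)=p(\lam)\xi+\zeta .
\end{equation}
Put $\chi:=\ell^{-1/2}$ if $p$ is constant and $\chi:=1$ otherwise. If
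$|\lam|\le1$, then
\begin{equation}\label{zeta}
|p(\lam)|\le\chi\sqrt\ell,\qquad\|\zeta\|\le\chi\sqrt\ell\,\min\{m,2s\}\,\|\rho\| .
\end{equation}
\end{lemma}

\pf Applying the second identity in (\ref{two}) to $z$ gives the first identity in
(\ref{key}). Substituting it into (\ref{bez}), applied to $x$, gives the second.

The bound on $p(\lam)$ follows from $\|w\|=1$. For $g\in\C^{mn}$, the polynomial
$g[t,\lam]$ has coefficient vector $\sum_{i=0}^{m-2}\lam^iJ^{i+1}g$, where $J$ is
the block shift. Its norm is thus at most $B\|g\|$, where
\[
B:=\sum_{i=0}^{m-2}|\lam|^i\le\min\{m,(1+|\lam|)s\}\le\min\{m,2s\}.
\]
If $p$ is constant, then $|p|=1$ and $\zeta(t)=p\,\rho[t,\lam]$, and we are done.
In general, $\zeta(t)=g[t,\lam]$ with $g:=p(\lam)\rho-w\otimes\rho(\lam)$. If
$y\in\C^m$ is one of the $n$ scalar components of the polynomial $\rho$, the
corresponding component of $g$ is $(yw^T-wy^T)\Lambda(\lam)$. The skew-symmetric
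matrix $yw^T-wy^T$ has rank at most two and its nonzero singular values are equal,
so its spectral norm is $(\|y\|^2-|w^Hy|^2)^{1/2}\le\|y\|$. Hence
$\|g\|\le\sqrt\ell\,\|\rho\|$. \eop

A better bound will hold under the condition
\begin{equation}\label{ends}
p\mbox{ is constant and }|\lam|\le1,\quad\mbox{or}\quad
p\mbox{ is a multiple of }t^{m-1}\mbox{ and }|\lam|\ge1 .
\end{equation}
In this case $x$ is an end block of $z$, up to a unimodular factor, and
$\mu\le\sqrt m$.

\begin{theorem}\label{main}
Let $P\ne0$ have one of the structures in Table~\ref{tab}, and let $L$ be a
structured pencil for $P$. Let $\lam\in\C$ and $z\in\C^{mn}$, and suppose that the
vector $x$ in (\ref{rec}) is nonzero. Then for $M\in\{2,F\}$,
\begin{equation}\label{mainineq}
\eta_M^\Ss(\lam,x,P)\le12\,\kappa^2\,\eta_M^\Ss(\lam,z,L).
\end{equation}
The factor $12\kappa^2$ may be replaced by $2\kappa$ if $\hl=\lam$, and by
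$5\kappa+10\kappa^2/\mu$ if (\ref{ends}) holds.
\end{theorem}

\pf By reversal, assume that $|\lam|\le1$ and, in case (\ref{ends}), that $p$ is
constant. Scale $z$ so that $\|x\|=1$ and $\|z\|=\kappa$. It suffices to bound
$\eta_F^\Ss(\lam,x,P)$ in terms of $e:=\eta_2^\Ss(\lam,z,L)$. Since
$\eta(\lam,z,L)\le e$ and $P(\lam)x=\rho(\lam)$, we have
\begin{equation}\label{unstr}
\eta(\lam,x,P)\le\|\rho\|\le\sqrt2\,\kappa e .
\end{equation}
If $\hl=\lam$, Proposition~\ref{basic} gives $\eta_F^\Ss(\lam,x,P)\le2\kappa e$,
which implies all the assertions.

Now let $\hl\neq\lam$. Put $f(t):=x^\star\rho(t)$, $h(t):=x^\star\xi(t)$ and
$\gamma:=h(\hl)$. By (\ref{key}),
\[
q(t):=x^\star P(t)x=f(t)+(t-\lam)h(t),\qquad\|f\|\le\|\rho\| .
\]
We estimate $\gamma$ in two ways. First, $|q(\hl)|=|q(\lam)|=|f(\lam)|$, so
\begin{equation}\label{g1}
d\,|\gamma|=|q(\hl)-f(\hl)|\le2\sqrt\ell\,\|\rho\| .
\end{equation}
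Second, $\Lambda(\hl)^T\Sigma=\Lambda(\lam)^\star$ gives
$\gamma=(\Lambda(\lam)\otimes x)^\star Xz$. As $X^\star=\pm X$, (\ref{key}) yields
\[
|\gamma|=|z^\star X(\Lambda(\lam)\otimes x)|
=|p(\lam)\,z^\star Xz+z^\star(\Sigma\otimes I)\zeta| .
\]
Let $\Delta L(t)=t\Delta X+\Delta Y$ be a structured perturbation attaining $e$.
The scalar pencil $z^\star(L+\Delta L)(t)z$ vanishes at $\lam$, and by
(\ref{mirror}) at $\hl$. It is therefore zero, and
$|z^\star Xz|=|z^\star\Delta Xz|\le\kappa^2e$. With (\ref{zeta}) and (\ref{unstr})
we obtain
\begin{equation}\label{g2}
|\gamma|\le\chi\sqrt\ell\,(1+2\sqrt2\,s)\,\kappa^2e
\le\chi\sqrt{8\,\ell\,s(s+1)}\;\kappa^2e ,
\end{equation}
where the last step uses $s\ge1$. Lemma~\ref{angle}, (\ref{g1}) and (\ref{g2}) give
\[
\Theta\big((t-\lam)h\big)^2=\frac{d^2|\gamma|^2}{s(1-|\omega|^2)}
\le\frac{d^2|\gamma|^2}{s}+\frac{12|\gamma|^2}{s\ell(s+1)}
\le(8\kappa^2+96\chi^2\kappa^4)\,e^2 .
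\]
Also $\Theta(f)\le\|f\|\le\sqrt2\,\kappa e$. By Proposition~\ref{basic},
\[
\eta_F^\Ss(\lam,x,P)^2\le
\Big[4\kappa^2+\big(\sqrt2\,\kappa+\sqrt{8\kappa^2+96\chi^2\kappa^4}\,\big)^2\Big]e^2 .
\]
Since $\chi\le1\le\kappa$ and $4+(\sqrt2+\sqrt{104})^2<144$, this proves
(\ref{mainineq}). By the triangle inequality the bracket is also at most
$(\sqrt{22}\,\kappa+\sqrt{96}\,\chi\kappa^2)^2$. For constant $p$ we have
$\chi=1/\mu$, which proves the last assertion. \eop

\subsection{The square is necessary}
The unstructured bound (\ref{unstr}) is linear in $\kappa$. We now show that the
structured one cannot be.

\begin{theorem}\label{sharp}
Fix one of the four structures with $\star=H$, integers $m\ge2$, $n\ge1$, and a
number $\kappa_0\ge1$. There are a regular structured $P$ of degree $m$, a
structured linearization $L$ of $P$, and pairs $(\lam_\epsilon,z_\epsilon)$
converging to an eigenpair of $L$ as $\epsilon\to0^+$, such that
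$\kappa\to\kappa_0$ and
\[
\liminf_{\epsilon\to0^+}\
\frac{\min_{u\ne0}\eta_2^\Ss(\lam_\epsilon,u,P)}{\eta_F^\Ss(\lam_\epsilon,z_\epsilon,L)}
\ \ge\ \kappa_0^2 .
\]
\end{theorem}

\pf Consider the Hermitian case first. Let $a:=1/\kappa_0$, $b:=\sqrt{1-a^2}$ and
$P(t):=t^mI$. Let $L:=L_0\otimes I$, where the $(i,j)$ entry of $L_0(t)$,
$0\le i,j\le m-1$, is
\[
at\ \mbox{ if }i+j=m-1,\qquad bt-a\ \mbox{ if }i+j=m,\qquad -b\ \mbox{ if }i+j=m+1,
\]
and zero otherwise. For $c\in\C^m$ put $y_j:=ac_j+bc_{j+1}$, with $c_j:=0$ for
$j\ge m$. Then
\begin{equation}\label{rows}
(L_0(t)c)_i=t\,y_{m-1-i}-y_{m-i}.
\end{equation}
Taking $c=\Lambda(t)$ shows that $L$ is a Hermitian structured pencil for $P$ with
$p(t)=a+bt$. It is a linearization because $p(0)\ne0$ and $A_m=I$.

Let $g(t):=\sum_{j=0}^{m-1}(-b)^ja^{-j-1}t^j$. For small $\epsilon>0$, the
polynomial $t^m+\epsilon g(t)$ has a nonreal zero
$\lam=\lam_\epsilon\sim(\epsilon/a)^{1/m}e^{i\pi/m}$. Determine $c$ by $y_j=\lam^j$
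for $0\le j\le m-1$. Back substitution gives $c_0=g(\lam)$, and (\ref{rows}) gives
\[
L_0(\lam)c=\lam^me_0=-\epsilon\,e_0e_0^Tc ,
\]
where $e_0,e_1,\dots$ are the coordinate vectors. Fix a unit vector $u_0\in\C^n$
and put $z_\epsilon:=c\otimes u_0$. The constant Hermitian perturbation
$\epsilon\,e_0e_0^T\otimes u_0u_0^H$ shows that
$0<\eta_F^\Ss(\lam,z_\epsilon,L)\le\epsilon$. The recovered vector is $y_0u_0=u_0$,
and $c\to e_0/a$. Thus $\kappa\to\kappa_0$, and the pairs converge to the eigenpair
$(0,a^{-1}e_0\otimes u_0)$ of $L$.

For every unit vector $u$, the polynomial $u^HP(t)u=t^m$ agrees with $-\epsilon g$
at $\lam$ and $\bar\lam$. By Proposition~\ref{basic},
$\eta_2^\Ss(\lam,u,P)\ge\epsilon\|\Pi_\epsilon g\|$, where $\Pi_\epsilon$ is the
orthogonal projector onto the span of $\Lambda_m(\lam)$ and $\Lambda_m(\bar\lam)$.
This space is also spanned by $\Lambda_m(\lam)\to e_0$ and
$\Lambda_m[\lam,\bar\lam]\to e_1$. Hence
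\[
\|\Pi_\epsilon g\|^2\to a^{-2}+b^2a^{-4}=\kappa_0^4 .
\]

For the $H$-even case use $P(it)$, $D^HL(it)D$ and $(-i\lam,D^Hz_\epsilon)$, where
$D:=\mathrm{diag}(1,i,\dots,i^{m-1})\otimes I$. This preserves $\kappa$ and the
backward errors. Multiplying $P$ and $L$ by $i$ gives the other two structures. \eop

\subsection{Optimal linearizations}
We return to the setting of \cite{AA}, in which $z=\Lambda(\lam)\otimes x$. In this
subsection $x$ is any unit vector, $q(t):=x^\star P(t)x$ and
$\eta:=\eta(\lam,x,P)$.

\begin{lemma}\label{kron}
Let $L$ be a structured pencil for $P$, $|\lam|\le1$ and
$z=\Lambda(\lam)\otimes x$. Then $\eta(\lam,z,L)\asymp\eta$. If $\hl\ne\lam$, then
\[
\eta_M^\Ss(\lam,z,L)\asymp\eta+s^{-1}\big|\,p(\lam)\,q[\lam,\hl]-p[\lam,\hl]\,q(\lam)\big| .
\]
\end{lemma}

\pf By (\ref{ansatz}), $\eta(\lam,z,L)=\|P(\lam)x\|/\sqrt{\ell(1+|\lam|^2)}\asymp\eta$.
Proposition~\ref{equiv}, applied to the pencil $L$, gives
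$\eta_M^\Ss(\lam,z,L)\asymp\eta+|z^\star Xz|/\ell$. Finally, (\ref{bez}) at $t=\hl$
gives $z^\star Xz=(p(\lam)q(\hl)-p(\hl)q(\lam))/(\hl-\lam)$, which is the expression
inside the modulus. \eop

A comparison with Proposition~\ref{equiv} suggests that $|p(\lam)|$ should have
size $s^{-1/2}$ when $\hl$ is close to $\lam$. To achieve this, let
$K:=\lfloor(m-1)/2\rfloor$ and
\[
\phi(y):=\frac{1+y^K}{\sqrt{K+1}}+\sum_{k=1}^{K-1}\frac{(1-y^k)(1-y^{K-k})}{k^{3/2}} .
\]

\begin{lemma}\label{phi}
We have $y^K\phi(1/y)=\phi(y)$ and $\|\phi\|\asymp1$. If $|y|=r\le1$ and
$s=\sum_{j=0}^mr^j$, then
\begin{equation}\label{phiest}
\phi(r)\asymp s^{-1/2},\qquad|\phi(y)-\phi(r)|\lesssim s^{1/2}\,|y-r| .
\end{equation}
\end{lemma}

\pf Each summand has the stated symmetry, and
$2^{-1/2}\le\phi(0)\le\|\phi\|\le2+4\sum_{k\ge1}k^{-3/2}$. We use the elementary bounds
\[
s\le3(K+1),\qquad1-r\le1/s,\qquad(j+1)r^j\le s\quad(0\le j\le m).
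\]
Splitting each sum at $k=s$ gives
\begin{gather*}
U:=\sum_{k=1}^K\frac{1-r^k}{k^{3/2}}\le\sum_{k\ge1}\frac{\min\{1,k/s\}}{k^{3/2}}
\lesssim s^{-1/2},\\
V:=\sum_{k=1}^K\frac{r^{k-1}}{k^{1/2}}\le\sum_{k\le s}k^{-1/2}+s^{-1/2}s\le3s^{1/2}.
\end{gather*}
Thus $\phi(r)\le2(K+1)^{-1/2}+U\lesssim s^{-1/2}$.

All summands of $\phi(r)$ are nonnegative. If $K+1\le8s$, the first one is at least
$(8s)^{-1/2}$. Otherwise consider the integers $k\in[2s,4s]$, of which there are at
least $s$. For each of them, both $k$ and $K-k$ lie in $[2s,m]$, so $r^k$ and
$r^{K-k}$ are at most $1/2$. Hence $\phi(r)\ge\frac14s(4s)^{-3/2}=s^{-1/2}/32$.

Finally, $|y^j-r^j|\le jr^{j-1}|y-r|\le s|y-r|$ for $1\le j\le m$. The numerator of
the $k$th summand changes, on passing from $r$ to $y$, by
$(r^k-y^k)(1-y^{K-k})+(1-r^k)(r^{K-k}-y^{K-k})$. Therefore
\[
|\phi(y)-\phi(r)|\le\big(s(K+1)^{-1/2}+2V+sU\big)|y-r|\lesssim s^{1/2}|y-r| .
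\]
\eop

Define $p_\circ(t):=\phi(-t^2)/\|\phi\|$ for the $H$-even and $H$-odd structures,
and $p_\circ(t):=\phi(t^2)/\|\phi\|$ for the other six. Since $p_\circ$ is real and
even, it is the ansatz polynomial of a structured pencil $L_\circ$ for $P$. Applying
the same construction to $\rev P$ and reversing the result gives a second structured
pencil $L_\circ'$ for $P$.

\begin{theorem}\label{opt}
There are absolute constants $c,C>0$ with the following property. Let $P\neq0$ have
one of the structures in Table~\ref{tab}, let $\lam\in\C$, $x\ne0$ and $M\in\{2,F\}$.
Take $L=L_\circ$ if $|\lam|\le1$ and $L=L_\circ'$ if $|\lam|>1$. Then
\begin{equation}\label{twosided}
c\,\eta_M^\Ss(\lam,x,P)\le\eta_M^\Ss(\lam,\Lambda(\lam)\otimes x,L)
\le C\,\eta_M^\Ss(\lam,x,P).
\end{equation}
If $m$ is odd, then (\ref{twosided}) holds with $L=L_\circ$ for all $\lam\in\C$.
\end{theorem}

\pf Let $\|x\|=1$, $|\lam|\le1$, and let $L$ have ansatz polynomial $p=\pm p_\circ$.
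The sign does not affect the backward errors, so take $p=p_\circ$. If $\hl=\lam$,
Proposition~\ref{basic} shows that both structured errors are within a factor
$\sqrt2$ of the unstructured ones, and Lemma~\ref{kron} applies.

Suppose that $\hl\ne\lam$. Let $r:=|\lam|^2$ and $y:=\pm\lam^2$, with the sign used in
$p_\circ$. If $\star=H$, then $|y-r|=|\lam|d$. If $\star=T$, then $\hl=-\lam$ and
$|y-r|\le2|\lam|^2\le d$. Replacing $\lam$ by $\hl$ replaces $y$ by $\bar y$ or $y$.
With $p_0:=\phi(r)/\|\phi\|$, Lemma~\ref{phi} therefore gives
\[
p_0\asymp s^{-1/2},\qquad|p(\lam)-p_0|+|p(\hl)-p_0|\lesssim d\sqrt s,\qquad
|p[\lam,\hl]|\lesssim\sqrt s .
\]
Write $q_1:=q[\lam,\hl]$. Since $d|q_1|\le2|q(\lam)|\le2\sqrt s\,\eta$, we get
\[
\big|\,p(\lam)q_1-p[\lam,\hl]q(\lam)-p_0q_1\big|
\lesssim\sqrt s\,\big(d|q_1|+|q(\lam)|\big)\lesssim s\,\eta .
\]
By Lemma~\ref{kron} and Proposition~\ref{equiv},
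\[
\eta_M^\Ss(\lam,\Lambda(\lam)\otimes x,L)\asymp\eta+s^{-1}p_0|q_1|
\asymp\eta+s^{-3/2}|q_1|\asymp\eta_M^\Ss(\lam,x,P).
\]
The assertion for $L_\circ'$ follows by reversal. If $m$ is odd, then $m-1=2K$ and
$t^{m-1}p_\circ(1/t)=\pm p_\circ(t)$. Thus the argument applies to
$L_\circ^{\rm r}$ as well. \eop

\begin{remark}\rm
The pencil $L_\circ$ fails to be a linearization if a zero of $p_\circ$ is an
eigenvalue of $P$. For $0\le\theta\le(K+1)^{-1/2}$, however, the estimates
(\ref{phiest}) also hold for $\phi+\theta$ and for its reversal $\phi+\theta y^K$,
because $\theta\lesssim s^{-1/2}$. Both have norm $\asymp1$. So Theorem~\ref{opt}
remains true with $\phi+\theta$ in place of $\phi$. If $P$ is regular of odd degree
$m$, all but finitely many $\theta$ give a linearization. For even $m$ the same is
true of both pencils when $A_0$ and $A_m$ are nonsingular.
\end{remark}

For Hermitian polynomials the main features of this construction are forced. It is
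enough to consider real $v$: by Lemma~\ref{ids} the other structured pencils are $i$
times these, and they have the same backward errors.

\begin{proposition}\label{nec}
Fix a real unit vector $v\in\C^m$ with ansatz polynomial $p$. Suppose that, with some
$c,C>0$, the corresponding pencils satisfy (\ref{twosided}) for all Hermitian
$P\ne0$, all $x\neq0$ and all $|\lam|\le1$. Then
\[
c\lesssim|p(t_0)|\,\|\Lambda_m(t_0)\|\lesssim C\qquad(-1\le t_0\le1).
\]
In particular, $p=1$ requires $C\gtrsim\sqrt m$. If $m$ is even, no $v$ satisfies
(\ref{twosided}) with $c>0$ for all Hermitian $P\ne0$, all $x\ne0$ and all $\lam\in\C$.
\end{proposition}

\pf Take $P(t)=(t-t_0)I$ and let $\lam\to t_0$ through nonreal points of the unit
disc. Then $\eta\to0$, $q(\lam)\to0$ and $q[\lam,\hl]=1$. By Proposition~\ref{equiv}
and Lemma~\ref{kron}, every limit point of the ratio of the two errors is
$\asymp|p(t_0)|\,\|\Lambda_m(t_0)\|$. This proves the first assertion, and $t_0=1$
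gives the second. If $m$ is even and $p^{\rm r}(t):=t^{m-1}p(1/t)$, then
$p^{\rm r}(1)p^{\rm r}(-1)=-p(1)p(-1)$. So $p$ or $p^{\rm r}$ vanishes somewhere in
$[-1,1]$, and the last assertion follows by reversal. \eop

\begin{remark}\rm
The choice of $v$ also matters for $T$-odd polynomials. For $P(t)=t+t^3$ and $p$
proportional to $a+t^2$, with $0<a<1$, the ratio of the two errors is $\asymp a$ for
small $\lam\neq0$. Hence the lower bound in \cite[Theorem~4.8(1)]{AA} needs a
restriction on $v$.

Optimality in the sense of (\ref{twosided}) is a statement about Kronecker vectors
only. For Hermitian $P$ and $\lam=\pm1$, the pencil $L_\circ$ has $\mu\asymp m$,
whereas $p=1$ has $\mu=\sqrt m$. For computed vectors, Theorem~\ref{main} is the
relevant bound, and it favours (\ref{ends}).
\end{remark}

\section{Structured pseudospectra of structured polynomials}\label{s5}
Fix $M\in\{2,F\}$. The finite part of the structured $\epsilon$-pseudospectrum is
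\[
\sigma^\Ss_\epsilon(P):=\{\lam\in\C:\ \eta_M^\Ss(\lam,x,P)\le\epsilon
\mbox{ for some }x\ne0\},
\]
and $\sigma_\epsilon^\Ss(L)$ is defined in the same way. To compare these sets we
bound $\kappa$ in terms of
\[
\nu:=\max_{|t|=1}\sigma_{\min}(L(t)),
\]
which is positive exactly when $L$ is regular.

\begin{theorem}\label{pseudo}
Let $L$ be a regular structured pencil for $P$, let $p(\lam)\ne0$, and suppose that
$\eta_M^\Ss(\lam,z,L)\le\epsilon$. Let $x$ and $\mu$ be as in (\ref{rec}).
\begin{enumerate}
\item If $\epsilon\le\nu/(6m\mu)$, then $x\ne0$ and
$\eta_M^\Ss(\lam,x,P)\le48\mu^2\epsilon$.
\item If (\ref{ends}) holds and $\epsilon\le\nu/(6m)$, then $x\neq0$ and
$\eta_M^\Ss(\lam,x,P)\le50\sqrt m\,\epsilon$.
\end{enumerate}
In particular, if $p$ is constant and $\epsilon\le\nu/(6m)$, then
\[
\sigma_\epsilon^\Ss(L)\cap\{|\lam|\le1\}\subset\sigma^\Ss_{50\sqrt m\,\epsilon}(P).
\]
If $p$ is a multiple of $t^{m-1}$, the same inclusion holds on $\{|\lam|\ge1\}$.
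\end{theorem}

\pf Reversal preserves $\nu$, so assume that $|\lam|\le1$ and, in the second part,
that $p$ is constant. Let $y:=p(\lam)z-\Lambda(\lam)\otimes x$. By (\ref{two}) and
(\ref{key}), the vector $\Lt(\lam)y$ is the polynomial $(t-\lam)\zeta(t)$, and
$\Xt y=-\zeta$. Choose $t_0$ attaining $\nu$. Then $\Lt(t_0)y$ is the polynomial
$(t-t_0)\zeta(t)$. By (\ref{zeta}) and $\|\rho\|\le\sqrt2\,\epsilon\|z\|$,
\[
\nu\|y\|\le2\|\zeta\|\le3m\chi\sqrt\ell\,\epsilon\|z\| .
\]
Since $|p(\lam)|\,\|z\|\le\sqrt\ell\,\|x\|+\|y\|$, we obtain
\[
\|z\|\le\mu\|x\|+\frac{3m\chi\mu\epsilon}{\nu}\,\|z\| .
\]
In both parts $6m\chi\mu\epsilon\le\nu$, because $\chi\le1$ in general and
$\chi\mu=1$ for constant $p$. Hence $x\ne0$ and $\kappa\le2\mu$. Theorem~\ref{main}
gives the factor $48\mu^2$ in the first part and $50\mu\le50\sqrt m$ in the second.
\eop

Both factors have the right order for Hermitian polynomials. In the proof of
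Theorem~\ref{sharp} we have $\mu\to\kappa_0$, so $\mu^2$ is needed in the first part.
For the second part take $n=1$, $p=1$, $\lam=1$ and $P(t)=t^m-1+\theta$ with small
$\theta>0$. At $\theta=0$, the real symmetric matrix $L(1)$ has a simple zero
eigenvalue with eigenvector $\Lambda(1)$, and $\theta$ adds $\theta e_0e_0^T$ to it.
The perturbed eigenvalue is $\theta/m+O(\theta^2)$. Removing it by a rank one
Hermitian perturbation shows that $1\in\sigma_\epsilon^\Ss(L)$ for some
$\epsilon\sim\theta/(\sqrt2\,m)$, whereas $\eta(1,x,P)=\theta/\sqrt{m+1}$. The ratio
tends to $m\sqrt{2/(m+1)}\ge\sqrt m$.

\medskip\noindent{\bf Conclusion.}
For the eight structures and the structured pencils in $\mathbb{L}_1(P)$ with unit
ansatz vector, recovering an eigenpair increases its structured backward error by at
most $12\kappa^2$. When $\star=H$ the exponent is optimal and the best constant lies
between $1$ and $12$. For Kronecker vectors, one explicit pencil in odd degree and two
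in even degree reproduce the structured errors of $P$ up to absolute constants. The
bounds are absolute and normwise; we have not treated coefficientwise relative errors,
real perturbations or palindromic structures.

\end{document}
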